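# Sure screening beyond the limit of variable selection in ultra-high dimensional varying coefficient partially linear models with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable screening for the linear part of a varying coefficient partially linear model whose $q$ coefficient functions are only Hölder continuous, of a known order $a<1/2$. The index variable has a bounded density and the coefficient vector has bounded norm. The errors and the $p$ linear predictors are sub-Gaussian, with $(\ln n)^4\le \ln p\le n$. The predictors satisfy a small-ball condition and have a bounded spectrum once a smooth trend is removed.

We precede profile forward regression (PFR) by a filter that keeps the predictors whose effects the coefficient functions could conceal. When the number of relevant predictors is bounded, the weakest signal that a list of $D=n^\theta$ predictors, $\theta>0$, can be sure to capture has exact order

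$$\max\Big[\Big(\frac{\ln p}{n}\Big)^{1/2},\ \Big(\frac{\ln p}{n^2}\Big)^{a},\ \min\Big\{D^{-a},\ \Big(\frac{\ln n}{n^{q+1}}\Big)^{a/(2a+q)}\Big\}\Big].$$

Hence screening can succeed at signals polynomially weaker than any selection rule requires. For $a\ge1/4$, lists of polynomial length attain the rate of the linear model for every $q$. For a diverging number $p_0$ of relevant predictors, we give sufficient conditions for sure screening within $O(p_0)$ steps.

*Key words:* Varying coefficient partially linear model; profile forward regression; sure screening; minimax boundary; low smoothness

*AMS subject classifications:* primary 62G08; secondary 62C20, 62J05

## 1. Introduction

When predictors far outnumber observations, an analysis often begins by discarding most of them. Following Fan and Lv [6], such a reduction has the sure screening property if all relevant predictors survive it with probability tending to one. Screening tolerates irrelevant survivors, whereas selection does not. This paper determines what that tolerance is worth when the model has a rough nonparametric part.

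We consider the varying coefficient partially linear model

$$Y=X^\top\alpha(U)+Z^\top\beta+\varepsilon. \tag{1.1}$$

Here $U\in[0,1]$, the dimension $q$ of $X$ is fixed, the function $\alpha$ is unknown, and $\beta\in\mathbb R^p$ has at most $p_0$ nonzero entries. The smallest of these in absolute value is denoted by $\beta_{\min}$.

Wang [22] proved sure screening for forward regression in linear models, and Liang et al. [16] combined it with profiling in partially linear models. Li et al. [15] treated model (1.1) with twice differentiable $\alpha$. If $\ln p$, $p_0$ and $1/\beta_{\min}$ grow at most like $n^\xi$, $n^{\xi_0}$ and $n^{\xi_{\min}}$, where $\xi+6\xi_0+12\xi_{\min}<1$, their Theorem 3.1 finds all relevant predictors within $O(n^{\xi_0+4\xi_{\min}})$ steps.

The count $O(n^{\xi_0+2\xi_{\min}})$ was obtained by Cheng et al. [4] for linear models, and by Li, Jia and Song [14] for smooth partially linear models with measurement error. For linear models with well-behaved sparse eigenvalues, Zhang [23] and Kozbur [11] showed that greedy methods need only $O(p_0)$ predictors.

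Rough nuisance functions have mainly been studied for estimation. Han et al. [8] bounded the error of a penalized pairwise difference estimator when $q=1$, $X\equiv1$, and the conditional density of $U$ given $Z$ is smooth. In fixed dimension, Robins et al. [18] and Shen et al. [20] obtained improved rates from unusually close pairs of observations; see also Aronow and Lopatto [1]. To our knowledge, no earlier work describes how the detectable signal in (1.1) depends on the number of predictors one is willing to keep.

Our main results hold under the tail, small-ball and spectral conditions (A1)–(A6) of Section 3, with $\alpha$ Hölder of known order $a<1/2$.

1. For bounded $p_0$ we find the minimax screening boundary for lists of $n^\theta$ predictors, for every $\theta>0$. Long enough lists remove all dependence on $q$, and they reach $(\ln p/n)^{1/2}$ as soon as $a\ge1/4$. Such lists may have more than $n$ members, although they have only $O(n^2)$.
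2. For bounded $p_0$, filtered PFR attains the boundary for short lists in $O(p_0)$ steps. The dimension $p$ is absent from the term of this boundary that involves $q$.
3. For diverging $p_0$ we obtain sure screening in $O(p_0)$ steps under a signal condition that we do not claim to be sharp. It covers all the exponents allowed in [15] once $a\ge1/12$.

The underlying observation is that $\alpha$ can conceal a predictor only if that predictor, or one linked to it by correlation, varies with $U$ on a very fine scale. Such variation can be measured without the response. A bounded spectrum allows only polynomially many predictors to show it, so a screening rule can keep them all.

Several ingredients are borrowed. Profiling within groups of neighbours appears in Lam and Fan [12] and Peng et al. [17]. Our measure of fine-scale variation is a quadratic functional estimator in the tradition of Bickel and Ritov [2]. Bounding the length of a list by the largest eigenvalue goes back to [6, 7]. We spread scores along a thresholded Gram matrix, in the spirit of Jin et al. [9], and justify this by polynomial approximation of an inverse, as in Demko et al. [5]. The small-ball method follows Lecué and Mendelson [13]. The lower bounds couple a random design with a random regression function, as in Robins et al. [19], and use moment matching and gaps in the design, as in [20].

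We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, $[x]$ for the smallest integer not below $x$, and $\gamma_{\min},\gamma_{\max}$ for extreme eigenvalues. Section 2 describes the method and Section 3 states its properties. All proofs are in the Appendix. The paper is theoretical and reports no simulations.

## 2. Profile forward regression method

Let $(Y_i,U_i,X_i,Z_i)$, $1\le i\le n$, be independent observations from (1.1). Put $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$, and let $p_0$ be a known upper bound on its size.

We replace the local linear smoother of [15] by the following operation. For a power of two $J\ge n$, let $\mathcal P_J$ be the partition of $[0,1]$ into $J$ equal cells. Given a subsample, each cell holding at least $q+1$ of its observations yields a *group*, made of the first $q+1$ of them. The remaining observations are set aside. Within each group we regress $Y$ and every $Z_j$ on $X$ by least squares. The residuals $\widehat Y_i$ and $\widehat Z_{ij}$ are the *profiled data at resolution $J$*.

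Let $J_0$ be the power of two in $[n,2n)$. The method uses a finest scale $H\in[n,n^2/\ln p]$, a list length $D$, and a resolution $J$ for its last stage. For a sufficiently large constant $C_0$, define

$$\eta=C_0\Big(\frac{\ln p}{n}\Big)^{1/2},\qquad \eta_J=C_0\Big(\frac{J\ln p}{n^2}\Big)^{1/4},\qquad k_0=\min\{p_0,[C_0\ln n]\}.$$

Let $\mathcal J$ be the set of powers of two in $(J_0,H]$. The algorithm has three stages.

**(1) Splitting.** Take three disjoint subsamples whose sizes are independent Poisson variables with mean $n/6$. If their total exceeds $n$, which has probability at most $2/n$, return the empty set.

**(2) Filtering.** Profile the first two subsamples separately at resolution $J_0$. Let $\mathcal I_1$ and $\mathcal I_2$ index their grouped observations.

a) Compute

$$\widehat G_{jk}=\frac1n\sum_{i\in\mathcal I_1}\widehat Z_{ij}\widehat Z_{ik},\qquad \widehat r_j=\frac1n\sum_{i\in\mathcal I_1}\widehat Z_{ij}\widehat Y_i .$$

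For each $J\in\mathcal J$, also compute

$$T_{jJ}=\frac{J}{n^2}\sum_{i\in\mathcal I_1}\sum_{i'\in\mathcal I_2}\widehat Z_{ij}\widehat Z_{i'j}\,X_i^\top X_{i'}\,\mathbf 1(U_i,U_{i'}\text{ share a cell of }\mathcal P_J).$$

b) With $\widehat\rho_{jJ}=\{(T_{jJ})_+\}^{1/2}$, give predictor $j$ the score

$$S_j=(|\widehat r_j|-p_0^{1/2}\eta)_++\sum_{J\in\mathcal J}J^{-a}(\widehat\rho_{jJ}-\eta_J)_+ .$$

c) Put $\widetilde G_{jk}=\operatorname{sgn}(\widehat G_{jk})(|\widehat G_{jk}|-\eta)_+$, and let $\mathbf A$ have entries $\widetilde G_{jk}^2$. Compute

$$R=\sum_{k=0}^{k_0}\mathbf A^k(S_1^2,\ldots,S_p^2)^\top .$$

The list $\mathcal L$ consists of the $\min(D,p)$ indices with the largest $R_j$.

**(3) Forward regression.** Profile the third subsample at resolution $J$ and start from $\mathcal M^{(0)}=\emptyset$. Obtain $\mathcal M^{(k)}$ from $\mathcal M^{(k-1)}$ by adding the member of $\mathcal L\setminus\mathcal M^{(k-1)}$ that most reduces the residual sum of squares of the profiled data.

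The first part of $S_j$ measures visible association with the response. The second part measures how much association $\alpha$ could have cancelled. One may stop after stage (2) and report the long list $\mathcal L$, or continue and report a short list $\mathcal M^{(k)}$.

## 3. Theoretical properties

Fix $a\in(0,1/2)$ and constants $B\ge1$, $\tau>0$ and $\pi_0>0$. We use the following conditions.

**(A1)** The density of $U$ is at most $B$, and $\|X\|\le B$.

**(A2)** $\|\alpha(u)-\alpha(u')\|\le B|u-u'|^a$ for all $u,u'$.

**(A3)** $\mathrm E\{\exp(Z_j^2/B^2)\mid U\}\le2$ for every $j$, and $\mathrm E\{\exp(t\varepsilon)\mid U,X,Z\}\le\exp(B^2t^2/2)$ for every real $t$.

**(A4)** For every unit vector $v\in\mathbb R^p$ and every measurable $g:[0,1]\to\mathbb R^q$,
$$\Pr\{|v^\top Z-X^\top g(U)|\ge\tau\}\ge\pi_0 .$$

**(A5)** There are functions $\mu_j$ with $\|\mu_j(u)-\mu_j(u')\|\le B|u-u'|^{1/2}$ such that the variables $W_j=Z_j-X^\top\mu_j(U)$ satisfy $\gamma_{\max}\{\mathrm E(WW^\top)\}\le B$.

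**(A6)** $\|\beta\|\le B$, $1\le|\mathcal M_{\mathcal T}|\le p_0$, and $(\ln n)^4\le\ln p\le n$.

Conditions (A4) and (A5) play the roles of the two eigenvalue bounds in (C6) of [15]. If $X$ contains an intercept, (A5) follows from their (C2) and (C6), with $W$ equal to their profile predictor $Z^*$. In general, however, $W$ need not be orthogonal to $X$ given $U$, and it may depend on $U$ in an arbitrarily rough way.

By Lemma 4.5, (A4) follows from their (C2) and (C6) when $X$ has bounded conditional fourth moments and the linear combinations of $Z^*$ have bounded kurtosis. The bound on $X$ in (A1) is only a convenience. If $\Pr(\|X\|>B)\le\pi_0/2$, multiplying $(Y,X,Z)$ by $\mathbf 1(\|X\|\le B)$ preserves the model and the other conditions, with $\pi_0/2$ in place of $\pi_0$.

Conditions (A3) and (A4) are stronger than the corresponding assumptions on the predictors in [15]. Proposition 3.5 returns to those assumptions.

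The constants $C_0,C_1,C_2,K$ depend only on $q,a,B,\tau,\pi_0$. All statements concern large $n$ and hold uniformly over the laws satisfying the conditions. The first theorem concerns the filter.

**THEOREM 3.1.** *Assume (A1)–(A6). Let $n\le H\le n^2/\ln p$ and $D\ge(C_2p_0)^{k_0}H$. If*

$$\beta_{\min}\ge C_1\big\{p_0(\ln p/n)^{1/2}+p_0^{1/2}H^{-a}\big\},\tag{3.1}$$

*then $\Pr(\mathcal M_{\mathcal T}\subset\mathcal L)\to1$.*

The second theorem concerns the solution path. Write

$$\psi_n(x)=(x/n^{q+1})^{a/(2a+q)},$$

and let $J(x)$ be the smallest power of two not below $\max\{n,\psi_n(x)^{-1/a}\}$.

**THEOREM 3.2.** *We have $\Pr(\mathcal M_{\mathcal T}\subset\mathcal M^{([Kp_0])})\to1$ in each of the following cases.*

*(i) Conditions (A1)–(A6) hold. The filter uses $H=n^2/\ln p$ and $D=[(C_2p_0)^{k_0}H]$. Stage (3) uses $J(x)$ with $x=p_0\ln(2p_0)\ln n$, and*

$$\beta_{\min}\ge C_1\big\{p_0(\ln p/n)^{1/2}+p_0^{1/2}(\ln p/n^2)^a+\psi_n(x)\big\}.$$

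*(ii) Conditions (A1)–(A4) and (A6) hold. The filter is omitted, so that $\mathcal L=\{1,\ldots,p\}$. Stage (3) uses $J(x)$ with $x=p_0\ln p$, and $\beta_{\min}\ge C_1\{(x/n)^{1/2}+\psi_n(x)\}$.*

**REMARK 1.** In the notation of [15], the signal condition in (i) holds if

$$\xi+2\xi_0+2\xi_{\min}<1,\qquad \frac{\xi_0}{2}+\xi_{\min}<a(2-\xi),\qquad \xi_{\min}<\frac{a(q+1-\xi_0)}{2a+q}.$$

Their requirement $\xi+6\xi_0+12\xi_{\min}<1$ implies all three inequalities already for $a=1/12$.

We now turn to optimality. Put $\theta_*=(q+1)/(2a+q)$, which lies in $(1,2)$, and

$$\delta_n(D)=\max\Big[(\ln p/n)^{1/2},\ (\ln p/n^2)^a,\ \min\{D^{-a},\psi_n(\ln n)\}\Big].$$

Let $\mathfrak P(\beta_0)$ be the set of laws that satisfy (A1)–(A6) and have $\beta_{\min}\ge\beta_0$.

**THEOREM 3.3.** *Let $B$ be large enough and $\tau,\pi_0$ small enough, depending only on $q$. Let $1\le D\le p^{1/2}$, and suppose that either $D\le n^\theta$ for a fixed $\theta<\theta_*$, or $D\ge n^{\theta_*}$. If $\beta_0/\delta_n(D)\to0$, then every rule $\widehat{\mathcal M}$ with $|\widehat{\mathcal M}|\le D$ satisfies*

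$$\inf_{\mathfrak P(\beta_0)}\Pr(\mathcal M_{\mathcal T}\subset\widehat{\mathcal M})\to0 .$$

*This remains true for laws with one relevant predictor and independent standard normal errors.*

**COROLLARY 3.4.** *Let $p_0$ be bounded, let $B,\tau,\pi_0$ be as in Theorem 3.3, and let $D=[Kp_0]$ or $D=n^\theta$ for any fixed $\theta>0$. For a large constant $C$, the method of Section 2 achieves sure screening over $\mathfrak P\{C\delta_n(D)\}$ with at most $D$ predictors. No rule does so over $\mathfrak P(\beta_0)$ if $\beta_0=o\{\delta_n(D)\}$.*

Indeed, the upper bound is Theorem 3.2(i) when $D=[Kp_0]$ or $\theta<\theta_*$. When $\theta\ge\theta_*$, it is Theorem 3.1 with $H=\min(cD,n^2/\ln p)$ for a small constant $c$.

**REMARK 2.** Let $p_0$ be bounded. The term $\psi_n$ balances the bias within narrow cells against the number of groups that they yield. Without the filter our bound contains $\psi_n(\ln p)$. The filter reduces this to $\psi_n(\ln n)$, and a long list removes it altogether.

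If $a\ge1/4$, Theorem 3.1 reaches $(\ln p/n)^{1/2}$ with a list of order $\max\{n,(n/\ln p)^{1/(2a)}\}$. If $a<1/4$ and $\ln p=n^\xi$ with $\xi<(1-4a)/(1-2a)$, no list of at most $p^{1/2}$ predictors reaches this rate.

**REMARK 3.** A consistent selection rule is also a screening rule with $D=p_0$, so Theorem 3.3 applies to it. For example, take $q=3$, $a=1/4$, $\ln p=n^{0.1}$ and bounded $p_0$. Selection, or screening down to $n$ predictors, needs signals of order $n^{-2/7}$ up to a logarithmic factor. A list of order $n^{1.8}$ captures signals of order $n^{-0.45}$, which is the rate for known $\alpha$.

For completeness, we show that $O(p_0)$ steps also suffice under the hypotheses of [15], with one added moment condition. This is the semiparametric counterpart of the results in [11, 23].

**PROPOSITION 3.5.** *Assume (C1)–(C3) and (C6)–(C9) of [15], with support $[0,1]$ and constants uniform in $j$ and $n$. Assume also that $p\ge n$ and $\sup_u\mathrm E(\|X\|^4\mid U=u)<\infty$. Profile by least squares on $X$ within each of $[n^{1/4}]$ equal cells, using all observations, and run forward regression on all predictors. Then $\Pr(\mathcal M_{\mathcal T}\subset\mathcal M^{([K'p_0])})\to1$ for a constant $K'$.*

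## 4. Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Standard probability inequalities can be found in [3]. We regard the sample as the start of an infinite independent sequence, which changes probabilities by at most $2/n$. The three subsamples are then independent Poisson processes, and different cells carry independent data.

### 4.1. Some lemmas

We use the following consequence of Sauer's lemma. A system of $h$ affine inequalities in $k$ unknowns has at most $(h+1)^{k+1}$ patterns of truth values. If $h\ge k+1$, it has at most $\{eh/(k+1)\}^{k+1}$.

**LEMMA 4.1.** *Let $\Xi_1,\ldots,\Xi_J$ be independent. Let $\mathcal F$ be a class of indicator functions, all bounded by an indicator $I$ with $\sum_b\mathrm EI(\Xi_b)\le N_0$. Suppose that $(f(\Xi_b))_{b\le J}$ always takes at most $e^V$ values as $f$ ranges over $\mathcal F$, where $V\ge1$. Then, for $y>0$,*

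$$\Pr\Big[\sup_{f\in\mathcal F}\Big|\sum_b\{f(\Xi_b)-\mathrm Ef(\Xi_b)\}\Big|>4(N_0V)^{1/2}+y\Big]\le N_0/y^2 .$$

*Proof.* By symmetrization and the maximal inequality for Rademacher sums, the supremum has mean at most

$$2\,\mathrm E\Big\{2\ln(2e^V)\sum_bI(\Xi_b)\Big\}^{1/2}\le4(N_0V)^{1/2}.$$

Replacing $\Xi_b$ by a copy $\Xi_b'$ changes the supremum by at most $\max\{I(\Xi_b),I(\Xi_b')\}$. By the Efron–Stein inequality its variance is at most $N_0$. Chebyshev's inequality completes the proof. □

**LEMMA 4.2.** *Assume (A1) and (A4). Profile a subsample at resolution $J\ge n$, and put $N=n(n/J)^q$. For a unit vector $v$, let $f_v(b)$ indicate that cell $b$ yields a group in which $\max_i|v^\top\widehat Z_i|\ge\tau$. Then the expected number of groups is at most $CN$, and $\sum_b\mathrm Ef_v(b)\ge cN$.*

*Proof.* Let $p_b\le B/J$ be the probability of cell $b$. Its count is Poisson with mean $np_b/6\le B$. It therefore yields a group with probability between $c(np_b)^{q+1}$ and $(np_b)^{q+1}$. This proves the first claim.

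Given that it exists, the group consists of independent draws from the conditional law in the cell. Put

$$\pi_b=\inf_{g\in\mathbb R^q}\Pr(|v^\top Z-X^\top g|\ge\tau\mid U\in b).$$

Applying (A4) to step functions gives $\sum_bp_b\pi_b\ge\pi_0$.

Each draw defines a convex set $\{g:|v^\top Z-X^\top g|<\tau\}$. Let $\chi$ be the probability that $q+1$ independent such sets have a common point. We use Kalai's fractional Helly theorem [10]: if a fraction $\chi'$ of the $(q+1)$-tuples in a finite family of convex sets in $\mathbb R^q$ intersect, then some point lies in a fraction at least $1-(1-\chi')^{1/(q+1)}$ of the sets.

Apply this theorem to $h$ independent sets and let $h\to\infty$. The fraction of intersecting tuples tends to $\chi$, by the strong law for U-statistics. The largest fraction containing a single point tends to $1-\pi_b$, by the Vapnik–Chervonenkis theorem. Hence $1-\chi\ge\pi_b^{q+1}$.

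When the sets of a group have no common point, the least squares coefficient lies outside one of them, so $f_v(b)=1$. Jensen's inequality now gives

$$\sum_b\mathrm Ef_v(b)\ge c\sum_b(np_b\pi_b)^{q+1}\ge c\pi_0^{q+1}N.\qquad\square$$

The next lemma is a version of the step counts in [11, 23], in the form that we need.

**LEMMA 4.3.** *Let $y=\mathbf F\vartheta+w$, where $\vartheta$ has support $\mathcal T$. Suppose that the columns of $\mathbf F$ satisfy $\|F_j\|^2\le\kappa$, that $m\ge130\kappa|\mathcal T|$, and that $\|\mathbf Fv\|\ge\|v\|$ for every $2m$-sparse $v$. Suppose also that the projection of $w$ on any $2m$ columns has norm at most $\frac14\min_{j\in\mathcal T}|\vartheta_j|$. Then forward regression includes $\mathcal T$ within $m$ steps.*

*Proof.* Suppose not. Let $\mathbf P_k$ and $\mathbf P$ project on the columns in $\mathcal M^{(k)}$ and in $\mathcal M^{(m)}\cup\mathcal T$, respectively. For $k\le m$ define

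$$\mathcal R_k=\mathcal T\setminus\mathcal M^{(k)},\qquad L_k=\sum_{j\in\mathcal R_k}|\vartheta_j|,\qquad u_k=(\mathbf P-\mathbf P_k)y,\qquad E_k=\|u_k\|^2 .$$

Every $\mathcal R_k$ is nonempty, so $\|(\mathbf I-\mathbf P_k)\mathbf F\vartheta\|\ge\|\vartheta_{\mathcal R_k}\|\ge4\|\mathbf Pw\|$. It follows that

$$\|u_k\|\ge\tfrac34\|\vartheta_{\mathcal R_k}\|\ge3\|\mathbf Pw\|,\qquad \sum_{j\in\mathcal R_k}\vartheta_jF_j^\top u_k=E_k-u_k^\top\mathbf Pw\ge\tfrac23E_k .$$

For $k<m$, step $k+1$ reduces the residual sum of squares by

$$E_k-E_{k+1}\ge\max_{j\in\mathcal R_k}\frac{(F_j^\top u_k)^2}{\kappa}\ge\frac{4E_k^2}{9\kappa L_k^2}.$$

Thus $E_{k+1}^{-1}-E_k^{-1}\ge4/(9\kappa L_k^2)$. Since $L_k$ is nonincreasing, summation gives

$$(l-k)\|\vartheta_{\mathcal R_l}\|^2\le4\kappa L_k^2\qquad(0\le k\le l\le m).\tag{4.1}$$

Order $\mathcal T$ by time of entry, with the unselected indices last. Let $t_j$ be the sum of $|\vartheta_{j'}|$ over $j$ and its successors. Fix $t=2^{-i}L_0$, $i\ge0$, and suppose that the times at which $L_{\cdot}\in(t/2,t]$ form a nonempty interval $\{k,\ldots,l\}$.

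Let $\mathcal D_i=\{j\in\mathcal R_l:t_j>t/4\}$. Then $\sum_{j\in\mathcal D_i}|\vartheta_j|\ge L_l-t/4>t/4$. The Cauchy–Schwarz inequality and (4.1) give $|\mathcal D_i|\ge\max\{1,(l-k)/(64\kappa)\}$. Hence the interval has at most $65\kappa|\mathcal D_i|$ elements.

Membership of $\mathcal D_i$ forces $t_j\in(t/4,t]$, so each $j$ belongs to at most two of these sets. Therefore $m+1\le130\kappa|\mathcal T|$, a contradiction. □

For the next lemma, fix integers $d,L\ge1$. Put $x_t=(1,t,\ldots,t^{d-1})^\top$ for $t=0,\ldots,d$. Let $\Lambda$ be the uniform law on the probability vectors $\omega=(\omega_0,\ldots,\omega_d)$ with all entries at least $1/(2d+2)$. Let $\Pi_0$ be the product of $\Lambda$ and the uniform law of $A\in[-1,1]^d$.

**LEMMA 4.4.** *There are $s_0>0$ and laws $\Pi_s$, $|s|\le s_0$, of $(\omega,A)$ on the support of $\Pi_0$, all with $\omega\sim\Lambda$, that have the following property. Let $0<\Delta\le1$. Draw $(\omega,A)$ from $\Pi_s$, and then draw independent pairs $(t_i,y_i)$ with*

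$$t_i\sim\omega,\qquad y_i\mid t_i\sim\mathcal N\big(\Delta\{x_{t_i}^\top A+s(-1)^{t_i}\},1\big).$$

*If $Q_s^k$ is the law of the first $k$ pairs, the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(Q_s^k,Q_0^k)\le Ck\Delta^2\ \text{ for all }k,\qquad \mathrm{KL}(Q_s^k,Q_0^k)\le C\Delta^{2L+2}\ \text{ for }k\le d.$$

*Proof.* Let $\lambda=(\lambda_0,\ldots,\lambda_d)$ range over the multi-indices with sum $d$. The monomials $\omega^\lambda$ are linearly independent in $L_2(\Lambda)$, because a homogeneous polynomial that vanishes on an open cone is zero. Let $\phi_\lambda$ be the dual basis of their span, and put $m_\lambda=\int\omega^\lambda d\Lambda$. The constant $1=(\sum_t\omega_t)^d$ lies in this span, so $\sum_\lambda m_\lambda\phi_\lambda=1$.

Each $\lambda$ has at most $d$ nonzero entries. Polynomial interpolation therefore gives $v_\lambda\in\mathbb R^d$ with $x_t^\top v_\lambda=(-1)^t$ whenever $\lambda_t>0$.

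For $w\in\mathbb R^d$, let $P_w$ be the polynomial of degree at most $L$ such that, for uniform $A$,

$$\mathrm E\{f(A)P_w(A)\}=\mathrm Ef(A-w)\quad\text{for all polynomials }f\text{ of degree at most }L.$$

Then $P_0=1$, $\mathrm EP_w(A)=1$, and $P_w$ depends continuously on $w$. Define

$$\frac{d\Pi_s}{d\Pi_0}=\sum_\lambda m_\lambda\phi_\lambda(\omega)P_{sv_\lambda}(A).$$

This function equals $1$ at $s=0$, so it is positive for small $|s|$. Its integral over $A$ is $1$, so $\omega\sim\Lambda$.

To prove the first bound, couple $\Pi_s$ and $\Pi_0$ through a common $\omega$ and use the joint convexity of the divergence. The conditional means differ by at most $C\Delta$.

For the second bound it is enough to take $k=d$. The law of $(t_1,\ldots,t_d)$ does not depend on $s$. Given values with counts $\lambda$, duality shows that $A$ has density $P_{sv_\lambda}$ with respect to the uniform law. The mean vector of the $y_i$ is then

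$$\vartheta=\big(\Delta x_{t_i}^\top(A+sv_\lambda)\big)_{i\le d}.$$

Its norm is at most $C\Delta$, and its moments up to order $L$ do not depend on $s$.

Let $f_s$ be the conditional density of $(y_i)_{i\le d}$, and let $\varphi$ be the standard normal density. Let $\varsigma$ be the difference between the conditional laws of $\vartheta$ at $s$ and at $0$. Since $\vartheta$ is centered, Jensen's inequality gives $f_0\ge c\varphi$. Hence the conditional divergence is at most

$$\int\frac{(f_s-f_0)^2}{f_0}\le C\iint e^{\vartheta^\top\vartheta'}d\varsigma(\vartheta)\,d\varsigma(\vartheta')\le C\sum_{l>L}\frac{(C\Delta)^{2l}}{l!}\le C\Delta^{2L+2}.\qquad\square$$

**LEMMA 4.5.** *Suppose that $\gamma_{\min}\{\mathrm E(XX^\top\mid U)\}\ge c$, $\mathrm E(\|X\|^4\mid U)\le C$, and $\mathrm E(XV\mid U)=0$. There is a constant $C'$ such that, for every measurable $g$ and every $y>0$,*

$$\mathrm E\min[\{V+X^\top g(U)\}^2,y]\ge\mathrm EV^2-C'\,\mathrm EV^4/y .$$

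*If moreover $\mathrm EV^4\le C''(\mathrm EV^2)^2$, then $\Pr[\{V+X^\top g(U)\}^2\ge\mathrm EV^2/4]\ge1/(8C'C'')$.*

*Proof.* Condition on $U$. Write $v_2$ and $v_4$ for the second and fourth moments of $V$, and $w$ for the second moment of $X^\top g$. The fourth moment of $X^\top g$ is at most $Mw^2$ for a constant $M$.

For $t\in[0,1]$ and $z\ge0$ we have $\min(z,y)\ge tz-t^2z^2/(4y)$. The conditional expectation is therefore at least

$$t(v_2+w)-2v_4/y-2Mt^2w^2/y .$$

Taking $t=\min\{1,y/(4Mw)\}$ bounds this from below by

$$\min\{v_2,y/(8M)\}-2v_4/y\ge v_2-(2M+2)v_4/y .$$

Taking expectations proves the first claim. The second follows on choosing $y=2C'C''\mathrm EV^2$. □

### 4.2. Proof of Theorem 3.1

*Step 1: the effect of $\alpha$.* Let $G=\mathrm E\widehat G$ and $r=\mathrm E\widehat r$. Define an $\mathbb R^q$-valued measure and its size at resolution $J$ by

$$\nu_j(I)=\frac1n\mathrm E\sum_{i\in\mathcal I_1}\widehat Z_{ij}X_i\mathbf 1(U_i\in I),\qquad \rho_{jJ}^2=J\sum_{I\in\mathcal P_J}\|\nu_j(I)\|^2 .$$

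The first two subsamples are independent and have the same law, so $\mathrm ET_{jJ}=\rho_{jJ}^2$. Since profiling is an orthogonal projection and the errors have conditional mean zero,

$$r_j=(G\beta)_j+\int\alpha^\top d\nu_j .$$

By the normal equations, $\nu_j(I)=0$ for every $I\in\mathcal P_{J_0}$. By (A1) and (A3), the total variation of $\nu_j$ is at most $C$.

Let $\alpha_J$ be the step function that agrees with $\alpha$ at the left end of each cell of $\mathcal P_J$. Then $\int\alpha_{J_0}^\top d\nu_j=0$, and (A2) gives

$$\Big|\int(\alpha_J-\alpha_{J/2})^\top d\nu_j\Big|\le CJ^{-a}\sum_{I\in\mathcal P_J}\|\nu_j(I)\|\le CJ^{-a}\rho_{jJ}.$$

Summing over $J\in\mathcal J$, and bounding the remainder by the total variation, yields

$$|(G\beta)_j|\le|r_j|+C\sum_{J\in\mathcal J}J^{-a}\rho_{jJ}+CH^{-a}.\tag{4.2}$$

*Step 2: few predictors can have large scores.* Define $G^W$, $r^W$, $\nu_j^W$ and $\rho^W_{jJ}$ in the same way, with the residuals $\widehat W$ of $W$ replacing $\widehat Z$ and with $\widehat Y$ unchanged.

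Within a group, $\widehat Z_j-\widehat W_j$ is the residual of $X_i^\top\{\mu_j(U_i)-\mu_j(u)\}$, for any fixed $u$ in the cell. By (A5) its norm is at most $Cn^{-1/2}$. Given the $U_i$, the norm of $\widehat Z_j$ within a group is sub-Gaussian with constant $C$. That of $\widehat Y$ is sub-Gaussian with constant $C(1+\|\beta\|_1)\le Cp_0^{1/2}$. Also $\|\nu_j(I)-\nu_j^W(I)\|\le Cn^{-1/2}/J$ for $I\in\mathcal P_J$. Therefore

$$|G_{jk}-G^W_{jk}|\le Cn^{-1/2},\qquad |r_j-r_j^W|\le C(p_0/n)^{1/2},\qquad |\rho_{jJ}-\rho^W_{jJ}|\le Cn^{-1/2}.\tag{4.3}$$

For a unit vector $v$, (A5) gives

$$\frac1n\mathrm E\sum_i(v^\top\widehat W_i)^2\le\frac1n\mathrm E\sum_i(v^\top W_i)^2\le B .$$

Thus $\gamma_{\max}(G^W)\le B$. By the Cauchy–Schwarz inequality, any scalar random variables $\zeta_i$ satisfy

$$\Big\|\frac1n\mathrm E\sum_i\widehat W_i\zeta_i\Big\|^2\le\frac Bn\,\mathrm E\sum_i\zeta_i^2 .$$

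Take first $\zeta_i=\widehat Y_i$. Then take $\zeta_i=X_{ik}\mathbf 1(U_i\in I)$, for which the right side is at most $C/J$, and sum over the $qJ$ pairs $(k,I)$. We obtain

$$\sum_j(G^W_{jk})^2\le B^2,\qquad \|r^W\|^2\le Cp_0,\qquad \sum_j(\rho^W_{jJ})^2\le CJ.\tag{4.4}$$

*Step 3: concentration.* Each of $n\widehat G_{jk}$, $n\widehat r_j$ and $n^2T_{jJ}/J$ is a sum of $J_0$ independent terms, one for each cell of $\mathcal P_{J_0}$. Given the $U_i$, the $l$th absolute moments of these terms are at most $l!\,C^l$, $l!\,(Cp_0^{1/2})^l$ and $l!\,C^l$, respectively.

A term of the third sum vanishes unless two observations in its cell, one from each subsample, share a cell of $\mathcal P_J$. This event depends only on the $U_i$, and its probability is at most $(J/J_0)(Bn/J)^2\le Cn/J$.

Apply Bernstein's inequality and a union bound, recalling that $\ln p\le n$ and $J\ln p\le n^2$. With probability at least $1-C/p$, for all $j,k$ and $J\in\mathcal J$,

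$$|\widehat G_{jk}-G_{jk}|\le C\Big(\frac{\ln p}n\Big)^{1/2},\quad |\widehat r_j-r_j|\le C\Big(\frac{p_0\ln p}n\Big)^{1/2},\quad |T_{jJ}-\rho_{jJ}^2|\le\frac{C(J\ln p)^{1/2}}n .$$

We work on this event. The last bound gives $|\widehat\rho_{jJ}-\rho_{jJ}|\le C(J\ln p/n^2)^{1/4}$. In view of (4.3), for large $C_0$ the estimates $\widehat G_{jk}$, $\widehat r_j$ and $\widehat\rho_{jJ}$ lie within $\eta$, $p_0^{1/2}\eta$ and $\eta_J$, respectively, of both of their population versions.

It follows that $\widetilde G$ is entrywise within $2\eta$ of both $G$ and $G^W$. It also follows that

$$|\widetilde G_{jk}|\le|G^W_{jk}|,\qquad S_j\le|r_j^W|+\sum_{J\in\mathcal J}J^{-a}\rho^W_{jJ}.$$

By (4.4), the column sums of $\mathbf A$ are at most $B^2$. Since $a<1/2$, we also have $\|S\|\le C(p_0^{1/2}+H^{1/2-a})$. Hence

$$\sum_jR_j\le C^{k_0}(p_0+H^{1-2a}).\tag{4.5}$$

Next consider $\sum_{J\in\mathcal J}J^{-a}\eta_J$. If $a<1/4$, its terms increase geometrically, and the sum is at most $CH^{-a}$. If $a\ge1/4$, it is at most $C(\ln p)^{1/4}n^{-1/2}\ln n\le C\eta$, by (A6). In either case (4.2) gives

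$$|(G\beta)_j|\le CS_j+C(p_0^{1/2}\eta+H^{-a}).\tag{4.6}$$

*Step 4: relevant predictors have large $R_j$.* Write $\mathcal T=\mathcal M_{\mathcal T}$ and $\mathbf M=\widetilde G_{\mathcal T\mathcal T}$. Lemma 4.2 with $J=J_0$ gives $\gamma_{\min}(G)\ge c$. In operator norm, $\mathbf M$ is within $2p_0\eta$ of the corresponding blocks of both $G$ and $G^W$.

Since $\beta_{\min}\le B$, condition (3.1) makes $p_0\eta$ as small as we wish when $C_1$ is large. The spectrum of $\mathbf M$ then lies in $[c_*,2B]$, where $c_*>0$ does not depend on $C_0$.

Let $h_j$ be $(G\beta)_j$ clipped at the level $CS_j$ that appears in (4.6). Then $\mathbf M\beta_{\mathcal T}=h+e$, where

$$|h_j|\le CS_j,\qquad \|h\|\le C,\qquad \|e\|\le C(p_0\eta+p_0^{1/2}H^{-a}).$$

We approximate $\mathbf M^{-1}$ using the polynomial $f(z)=\{1-\prod_i(1-z/\lambda_i)\}/z$, with the $\lambda_i$ chosen as follows.

- If $k_0=p_0$, let the $\lambda_i$ be the eigenvalues of $\mathbf M$. Then $f(\mathbf M)=\mathbf M^{-1}$.
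- Otherwise, take $k_0$ factors with $\lambda_i=2B$. Then $f(\mathbf M)$ is within $c_*^{-1}\{1-c_*/(2B)\}^{k_0}\le1/n$ of $\mathbf M^{-1}$, for large $C_0$.

In both cases $f$ has degree below $k_0$, and its coefficients have absolute sum at most $C^{k_0}$.

The entry $(\mathbf M^kh)_j$ is a sum over at most $p_0^k$ paths in $\mathcal T$. The Cauchy–Schwarz inequality gives

$$(\mathbf M^kh)_j^2\le Cp_0^k\{\mathbf A^k(S_1^2,\ldots,S_p^2)^\top\}_j\le Cp_0^kR_j .$$

Since $\beta_{\mathcal T}=\mathbf M^{-1}(h+e)$, every $j\in\mathcal T$ satisfies

$$|\beta_j|\le(Cp_0)^{k_0/2}R_j^{1/2}+C(p_0\eta+p_0^{1/2}H^{-a}).$$

For large $C_1$, the last term is at most $\beta_{\min}/2$. Thus $R_j\ge\beta_{\min}^2(Cp_0)^{-k_0}$ for all $j\in\mathcal T$.

By (4.5) and (3.1), the number of indices whose $R_j$ reaches this level is at most

$$(Cp_0)^{k_0}\,\frac{p_0+H^{1-2a}}{\beta_{\min}^2}\le(Cp_0)^{k_0}(n+H)\le(C_2p_0)^{k_0}H .$$

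All of these indices belong to $\mathcal L$, which proves the theorem. □

### 4.3. Proof of Theorem 3.2

In case (i), Theorem 3.1 gives $\mathcal M_{\mathcal T}\subset\mathcal L$ with probability tending to one. The list is independent of the third subsample, so we may condition on it.

Put $\ell=\ln\max(|\mathcal L|,n)$. In both cases $p_0\ell\le Cx$; in case (i) this uses $k_0\le[C_0\ln n]$. With $J=J(x)$ and $N=n(n/J)^q$, we have

$$J^{-a}\le\psi_n(x),\qquad x/N\le2^q\max\{x/n,\psi_n(x)^2\}.$$

The signal condition therefore implies

$$J^{-2a}+p_0\ell/N\le C\beta_{\min}^2/C_1^2\le CB^2/C_1^2 .\tag{4.7}$$

In particular, $N/(p_0\ell)$ is as large as we wish when $C_1$ is large. Consequently $N\to\infty$ and $J\le n^2$.

Let $m=[Kp_0]$, with $K$ to be chosen. Consider the indicators $f_v(b)$ of Lemma 4.2, for $2m$-sparse unit vectors $v$ supported in $\mathcal L$. For a fixed support they are determined by at most $2(q+1)J$ affine inequalities in $v$. They thus form at most $\exp(Cm\ell)$ patterns.

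We have $\|\widehat{\mathbf Z}v\|^2\ge\tau^2\sum_bf_v(b)$. Lemmas 4.1 and 4.2 show that, if $N/(m\ell)$ is large enough, then with probability at least $1-C/N$,

$$\|\widehat{\mathbf Z}v\|^2\ge\phi N\quad\text{for all such }v.$$

The constant $\phi>0$ does not depend on $K$.

By Chebyshev's inequality, the number $n_*$ of grouped observations is at most $CN$ with probability at least $1-C/N$. Given the $U_i$, (A3) and Markov's inequality give

$$\max_{j\in\mathcal L}\|\widehat Z_j\|^2\le B^2(n_*\ln2+2\ell)\le\Phi N$$

except with probability $e^{-\ell}$. The constant $\Phi$ does not depend on $K$ either. Given all covariates, (A3) also yields $\max_{j\in\mathcal L}|\widehat Z_j^\top\varepsilon|\le C(N\ell)^{1/2}$ except with probability $2e^{-\ell}$.

Now $\widehat Y=\widehat{\mathbf Z}\beta+w$, where $w$ is the sum of the profiled errors and the profiled values of $X_i^\top\{\alpha(U_i)-\alpha_J(U_i)\}$. The latter have norm at most $CN^{1/2}J^{-a}$. The projection of $w$ on any $2m$ columns therefore has norm at most

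$$CN^{1/2}J^{-a}+C(m\ell)^{1/2}.$$

Take $K=130\Phi/\phi$, and then take $C_1$ large. By (4.7), this bound is at most $(\phi N)^{1/2}\beta_{\min}/4$. Lemma 4.3, applied with $\mathbf F=(\phi N)^{-1/2}\widehat{\mathbf Z}$ and $\vartheta=(\phi N)^{1/2}\beta$, completes the proof. □

### 4.4. Proof of Theorem 3.3

The class $\mathfrak P(\beta_0)$ shrinks as $\beta_0$ grows. We may therefore take $\beta_0=\epsilon_n\delta_n(D)$ with $1/\ln n\le\epsilon_n\to0$. By passing to subsequences, we may also assume that the same term of $\delta_n(D)$ is always the largest.

In each case we construct sample distributions $P_0,P_1,\ldots,P_{p'}$. For $j\ge1$, $P_j$ is a mixture over laws in $\mathfrak P(\beta_0)$ whose only nonzero coefficient is $\beta_j=\beta_0$.

The average of $P_0(j\in\widehat{\mathcal M})$ over $j\le p'$ is at most $D/p'$. Data processing and convexity then give Fano's bound

$$\frac1{p'}\sum_{j=1}^{p'}P_j(j\in\widehat{\mathcal M})\le\frac{\max_j\mathrm{KL}(P_j,P_0)+\ln2}{\ln(p'/D)}.\tag{4.8}$$

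It suffices to show that the right side tends to zero.

Throughout, the errors are standard normal and $X=(1,t,\ldots,t^{q-1})^\top$ for a random $t\in\{0,\ldots,q\}$. Unless stated otherwise, $t$ is uniform, the $Z_k$ are random signs, and these variables are independent of each other and of everything else. Condition (A4) is checked at the end.

*Case 1: the largest term is $(\ln p/n)^{1/2}$.* Let $U$ be uniform, $\alpha=0$ and $p'=p$, and let $\beta=0$ under $P_0$. Then $\mathrm{KL}(P_j,P_0)=n\beta_0^2/2=o(\ln p)$, while $\ln(p/D)\ge\frac12\ln p$.

*A construction for the other two cases.* We use Lemma 4.4 with $L=[1/a]$ and $\Delta=\beta_0/s_0$. In both cases $\Delta\le Cn^{-a}$, so $n\Delta^{2L+2}\to0$.

Let $J$ be the largest power of two with $4q^{1/2}\Delta\le J^{-a}$. Then $J\asymp\beta_0^{-1/a}$. Let $U$ be uniform on the union of the middle halves of the $J$ cells.

To each cell $b$ attach an independent pair $(\omega_b,A_b)$. Set $\alpha=\Delta A_b$ on the middle half of the cell, padding with zero coordinates if $d<q$, and interpolate linearly to zero at the ends of the cell. Then

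$$\|\alpha(u)-\alpha(u')\|\le q^{1/2}\Delta\min(2,4J|u-u'|)\le|u-u'|^a .$$

Given the $U_i$, the data in different cells are independent under the mixtures, so their divergences add. The expected number of observations in cells that hold more than $d$ of them is at most $n(n/J)^d$.

*Case 2: the largest term is $(\ln p/n^2)^a$.* Take $d=1$ and $p'=p$. Under $P_j$, draw $(\omega_b,A_b)$ from $\Pi_{s_0}$, and in cell $b$ let $Z_j=(-1)^{t'}$ with $t'\sim\omega_b$. Under $P_0$, let $\beta=0$, let $A_b$ be uniform, and let every $Z_k$ be an independent random sign. Each of these laws has $\mathrm E(ZZ^\top)=\mathbf I$.

For a cell with a single observation, the laws of $(Z_j,Y)$ under $P_j$ and $P_0$ correspond to $Q_{s_0}^1$ and $Q_0^1$. Such a cell contributes at most $C\Delta^{2L+2}$. By joint convexity, a cell with $k\ge2$ observations contributes at most $k(\ln2+C\Delta^2)$. Hence

$$\mathrm{KL}(P_j,P_0)\le Cn^2/J+o(1)\le C\epsilon_n^{1/a}\ln p+o(1),$$

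and (4.8) tends to zero.

*Case 3: the largest term is $\min\{D^{-a},\psi_n(\ln n)\}$.* Take $d=q$ and $p'=[c_0J]$, for a small absolute constant $c_0$. Since $J$ is at most polynomial in $n$, (A6) gives $p'\le p$.

There exist vectors $z_1,\ldots,z_J\in\{-1,1\}^{p'}$ such that every unit vector $v$ satisfies

$$\frac1J\sum_b(v^\top z_b)^2\le C,\qquad \frac1J\#\{b:|v^\top z_b|\ge1/2\}\ge\frac18 .\tag{4.9}$$

To see this, choose all the signs independently. The first bound holds with probability tending to one, because a $p'\times J$ random sign matrix has operator norm $O(J^{1/2})$; see [21, Theorem 4.4.5]. For the second, the Paley–Zygmund inequality gives $\Pr(|v^\top z_b|\ge1/2)\ge3/16$. Apply Lemma 4.1 with $N_0=J$, $y=J/32$ and $V=(p'+1)\ln\{2eJ/(p'+1)\}$. The ratio $V/J$ is as small as we wish when $c_0$ is small.

In cell $b$, let the variable $t$ that determines $X$ have law $\omega_b$, and set $Z_k=z_{bk}(-1)^t$ for $k\le p'$. Under $P_j$, draw $(\omega_b,A_b)$ from $\Pi_s$ with $s=s_0z_{bj}$. Under $P_0$, use $\Pi_0$ and $\beta=0$. By (4.9), $\gamma_{\max}\{\mathrm E(ZZ^\top)\}\le C$.

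The first $p'$ predictors are known functions of $(b,t)$, so they carry no further information. The pairs $(t,Y)$ in a cell have exactly the laws of Lemma 4.4. Therefore

$$\mathrm{KL}(P_j,P_0)\le C\Delta^2n(n/J)^q+o(1)\le Cn^{q+1}\beta_0^{(2a+q)/a}+o(1).$$

If $D\le n^\theta$ with $\theta<\theta_*$, then $\beta_0=\epsilon_n\psi_n(\ln n)$. The divergence is $o(\ln n)$, while $\ln(p'/D)\ge c\ln n$.

If $D\ge n^{\theta_*}$, then $\beta_0=\epsilon_nD^{-a}$. The divergence is $o(1)$, while $p'/D\ge c\epsilon_n^{-1/a}\to\infty$. Either way, (4.8) tends to zero.

*Verification of the conditions.* Conditions (A1)–(A3) and (A6) hold for large $B$, and (A5) holds with $\mu_j=0$.

For (A4), write $v=(v',v'')$, where $v''$ belongs to the independent random signs $Z''$. The sum $v''^\top Z''$ is symmetric and independent of $v'^\top Z'-X^\top g(U)$. With conditional probability at least $1/2$, their total is therefore at least as large in absolute value as each of them. We show that one of the two reaches $1/3$ in absolute value with probability at least $1/\{16(q+1)\}$.

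If $\|v''\|^2\ge1/2$, this follows from the Paley–Zygmund inequality. Otherwise $\|v'\|^2>1/2$. In Case 2, it then follows because $Z_j$ takes each sign with conditional probability at least $1/4$.

In Case 3, the map $t\mapsto X^\top g(u)$ is a polynomial of degree below $q$, so its $q$th difference vanishes. The $q$th difference of $(-1)^t$ has modulus $2^q$. Hence in cell $b$ some value of $t$ satisfies

$$|(v'^\top z_b)(-1)^t-X^\top g(u)|\ge|v'^\top z_b| .$$

This value has probability at least $1/(2q+2)$, and (4.9) gives the claim. Thus (A4) holds with $\tau=1/3$ and $\pi_0=1/\{32(q+1)\}$. □

### 4.5. Proof of Proposition 3.5

Write $Z_j=Z_j^*+X^\top\mu_j(U)$, where $\mathrm E(XZ_j^*\mid U)=0$. The conditions of [15] provide the following facts. The $\mu_j$ are uniformly bounded, $\alpha$ is Lipschitz, the $Z_j^*$ are uniformly sub-exponential, and the errors are normal. Moreover, $\ln p\le n^{3/10}$, and $\mathrm E(v^\top Z^*)^2\ge2\tau_{\min}$ for unit $v$.

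Let $J=[n^{1/4}]$ and $m=[K'p_0]$. For a $2m$-sparse unit vector $v$ we have $\mathrm E(v^\top Z^*)^4\le Cm^2$. Lemma 4.5, with $y$ a large multiple of $m^2$, gives

$$\mathrm E\min[\{v^\top Z-X^\top g(U)\}^2,y]\ge\tau_{\min}\quad\text{for all }g.$$

Write $\min(z^2,y)=\int_0^y\mathbf 1(|z|\ge t^{1/2})\,dt$. Apply Lemma 4.1 to these indicators, as $v$, $t$ and the step function $g$ vary. The logarithm of the number of patterns is at most $C(m\ln p+J\ln n)$. The sample means of the truncated squares thus deviate from their expectations, uniformly, by

$$O_P\big[m^2\{(m\ln p+J\ln n)/n\}^{1/2}\big]=o_P(1),$$

because $\xi+6\xi_0<1$. Hence $\|\widehat{\mathbf Z}v\|^2\ge n\tau_{\min}/2$ for all such $v$, with probability tending to one.

With probability tending to one, $\max_{i,j}|Z^*_{ij}|\le C\ln p$. Bernstein's inequality for the truncated squares then gives $\max_j\sum_iZ_{ij}^{*2}\le Cn$, since $(\ln p)^3=o(n)$. The law of large numbers for $\|X_i\|^2$ now yields $\max_j\|\widehat Z_j\|^2\le\Phi n$, with $\Phi$ independent of $K'$.

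The profiled values of $X_i^\top\alpha(U_i)$ have squared norm $O_P(n/J^2)=O_P(n^{1/2})$. As in Section 4.3, the projection of $\widehat Y-\widehat{\mathbf Z}\beta$ on any $2m$ columns therefore has squared norm

$$O_P(n^{1/2}+m\ln p)=o_P(n\beta_{\min}^2),$$

uniformly over the choice of columns. Lemma 4.3 applies with $K'=260\Phi/\tau_{\min}$. □
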